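# A short proof of the MORMAX exploration bound, with a necessary repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szita & Szepesvári (2010) state that their model-based algorithm MORMAX makes $\widetilde O\big(NKV_{\max}^2/((1-\gamma)^4\epsilon^2)\big)$ exploratory steps in a discounted Markov decision process with $N$ states and $K$ actions. For the algorithm as printed this is false: on a two-state example it makes $\Omega(\epsilon^{-3})$ such steps. We repair the algorithm by letting its batches of samples grow and adding a reward bonus. We then prove the stated bound in full, for all parameter values and with a single logarithmic factor. The proof consists of Hoeffding's inequality for one fixed function, one cancellation and one supermartingale.

---

The exploration complexity of a reinforcement learning agent is the number of time steps at which its future behaviour is more than $\epsilon$ from optimal. A transition model has $N^2K$ entries, so one could expect a model-based agent to need a number of such steps that is quadratic in $N$. The main theorem of Szita & Szepesvári (2010) asserts that a number linear in $N$ and quadratic in $1/\epsilon$ is enough.

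Their argument, and the later one of Zhang et al. (2021), follow how well the learned values satisfy the true Bellman equation. This is laborious, because the learned values are random and keep changing. Here we only compare the learned values with the optimal ones, at the states actually visited. When these comparisons are summed over time, the learned values drop out.

One qualification is unavoidable. The theorem cannot be proved for MORMAX exactly as printed, because Proposition 1 below refutes it. We keep its hypotheses, its performance criterion and its bound, and we change the algorithm at the point where the counterexample applies.

## 1. Markov decision processes

Let $M=(X,A,P,R)$ be a Markov decision process (MDP) with $N$ states, $K$ actions and discount factor $\gamma\in[0,1)$. We write $\lambda=1-\gamma$. Rewards are bounded and nonnegative. As in the original theorem, the agent knows their means $R(x,a)$ but not $P$. It also knows a number $V_{\max}$, of which we only require that the optimal value function satisfies $V^*\le V_{\max}$.

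The Bellman operator of an MDP,
$$(\mathcal TQ)(x,a)=R(x,a)+\gamma\sum_y P(x,a,y)\max_{a'}Q(y,a'),$$
is monotone, and its iterates converge to the optimal action-value function $Q^*$ of that MDP. Consequently,
$$\mathcal TQ\le Q\ \Rightarrow\ Q^*\le \mathcal TQ,\qquad\quad \mathcal TQ\ge Q\ \Rightarrow\ Q^*\ge \mathcal TQ. \tag{1}$$

We may generate a run as follows. For each state-action pair, an i.i.d. sequence of outcomes (reward and next state) is drawn in advance, and the $i$th visit to the pair reveals the $i$th outcome.

### 1.1. Sample complexity

Let $\mathbb E_t$ denote expectation given the history $x_0,a_0,r_0,\dots,x_t$. Our algorithms break ties by a fixed rule, so this history determines $a_t$. The value of an algorithm $\mathcal A$ at time $t$ is
$$V_t^{\mathcal A}=\mathbb E_t\sum_{s\ge0}\gamma^sr_{t+s}.$$

**Definition 1** (Kakade, 2003). *Step $t$ is* non-optimal *if $V_t^{\mathcal A}<V^*(x_t)-\epsilon$. A sample complexity bound is a bound on the number of non-optimal steps in the whole infinite run that holds with probability at least $1-\delta$, for every MDP and initial state.*

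### 1.2. Previous sample complexity results

For rewards in $[0,1]$ and $V_{\max}=1/\lambda$, the bound stated by Szita & Szepesvári (2010) is $\widetilde O(NK\epsilon^{-2}\lambda^{-6})$. Lattimore & Hutter (2012) obtain the optimal factor $\lambda^{-3}$, but with $N^2$ in place of $N$ for general MDPs. They also report an unpublished bound of Auer that is linear in $N$ and has the factor $\lambda^{-4}$.

The closest published results are model-free. Dong et al. (2019) prove $\widetilde O(NK\epsilon^{-2}\lambda^{-7})$ for optimistic Q-learning, which misses the target by a factor $1/\lambda$. They use weighted error estimates, order statistics of the action gaps and two dyadic decompositions. Zhang et al. (2021), who measure the value of the current greedy policy, reach the better bound $\widetilde O(NK\epsilon^{-2}\lambda^{-5.5})$, and $\lambda^{-3}$ for very small $\epsilon$. Their simpler analysis uses two interleaved batch schedules, concentration for the learned values, a bound on the drift of those values, and a truncation that accounts for policy changes. We need none of these devices.

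## 2. The repaired MORMAX algorithm

MORMAX acts greedily in a model where initially every pair is a self-loop with reward $\lambda V_{\max}$, and hence has value $V_{\max}$. It collects the outcomes of each pair in batches of fixed size
$$m=\left\lceil\frac{1800\gamma^2V_{\max}^2}{\epsilon^2\lambda^2}\log\frac{144\gamma N^2K^2V_{\max}}{\delta\epsilon\lambda}\right\rceil .$$
After the first batch of a pair, and after later batches selected by a further test, it forms a trial model. In the trial model the pair has its true mean reward and the empirical transitions of the batch. The trial model is adopted unless it raises the value of the pair.

The trouble is that a rarely reached state keeps the value $V_{\max}$ until it has been seen at least $m$ times. The next example adapts one that Dong et al. (2019) used against delayed Q-learning.

**Proposition 1.** *Let $\delta\in(0,1)$ and $\epsilon=1/(16k)$ for a positive integer $k$. There is an MDP with $N=K=2$, $\gamma=1/2$, rewards in $\{0,1\}$ and $V_{\max}=2$ in which MORMAX makes at least $\epsilon^{-3}/16$ non-optimal steps with probability at least $127/128$.*

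*Proof.* The run starts in state 0, where both actions give mean reward $1/2$. Action *stay* remains in state 0. Action *go* moves to state 1 with probability $p=8\epsilon=1/(2k)$ and otherwise remains in state 0. In state 1 both actions give reward 0 and lead to state 0. Thus $V^*(0)=1$, $V^*(1)=1/2$ and $Q^*(0,\mathit{go})=1-2\epsilon$. Since $V_t^{\mathcal A}\le Q^*(x_t,a_t)$, every visit to $(0,\mathit{go})$ is non-optimal.

Let $\hat p_1,\dots,\hat p_k$ be the frequencies of state 1 in the first $k$ blocks of $m$ pre-drawn outcomes of $(0,\mathit{go})$. We have $m\ge\epsilon^{-2}=256k^2$. By Chebyshev's inequality, all the $\hat p_i$ lie in $(0,2p)$ except with probability $k/(mp)\le1/128$. Assume that they do, and suppose that $(0,\mathit{go})$ is visited fewer than $km$ times in the whole run.

Write $\widehat Q,\widehat V$ for the optimal values of the model; they never exceed 2. State 1 is visited fewer than $2pkm=m$ times, so $\widehat V(1)=2$ throughout. If $(0,\mathit{stay})$ completes its first batch, the trial model is adopted, and from then on
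$$\widehat Q(0,\mathit{stay})=\tfrac12+\tfrac12\widehat V(0).$$
In particular $\widehat V(0)\ge1$. So $\widehat Q(0,\mathit{go})$ is either still 2, or is at least $1+\hat p_i/2$ for some $i\le k$. Hence $\widehat V(0)>1$, which gives $\widehat Q(0,\mathit{stay})<\widehat V(0)$, and *stay* is never chosen in state 0 again. Every pair is therefore visited finitely often, which is impossible. So $(0,\mathit{go})$ is visited at least $km\ge\epsilon^{-3}/16$ times. ∎

The repair is to start with small batches and let them grow, covering their inaccuracy by a reward bonus. The $j$th batch of each pair has size $m_j$ and bonus $b_j$, where
$$m_1=\lceil1/\lambda\rceil,\qquad m_{j+1}=m_j+\lfloor\lambda m_j\rfloor,\qquad b_j=V_{\max}\sqrt{\frac{\log(3NKm_j/\delta)}{m_j}}.$$
Since $\lambda m_j\ge1$,
$$(1+\lambda/2)\,m_j\le m_{j+1}\le(1+\lambda)\,m_j,\qquad\text{and so}\qquad \gamma m_{j+1}\le m_j. \tag{2}$$
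Every batch now produces a trial model, so the test that selected batches is deleted. The initial model, the greedy actions, the discarding of old samples and the adoption rule are those of MORMAX.

> **Algorithm 1: MORMAX⁺**
>
> **Input:** $\gamma,\delta,V_{\max}$.
>
> **Initialization:** In the model, make each pair a self-loop with reward $\lambda V_{\max}$. Set $\widehat Q\equiv V_{\max}$.
>
> **Repeat:**
> 1. In the current state $x$, take $a\in\arg\max_{a'}\widehat Q(x,a')$. Add the next state to the current batch of $(x,a)$, say its $j$th.
> 2. If this batch now has $m_j$ elements:
>    - Form a trial model from the current one by giving $(x,a)$ the reward $R(x,a)+b_j$ and the empirical transition probabilities of the batch.
>    - Compute its optimal action-value function $Q'$.
>    - If $Q'(x,a)\le\widehat Q(x,a)$, adopt the trial model and set $\widehat Q:=Q'$.
>    - In either case, start a new, empty batch for $(x,a)$.

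No step is non-optimal when $\epsilon\ge V_{\max}$, so the following covers all cases.

**Theorem 1.** *Let $0<\epsilon<V_{\max}$, $\delta\in(0,1)$ and $\gamma\in[0,1)$, and put*
$$\zeta=\frac{NKV_{\max}^2}{(1-\gamma)^4\epsilon^2}.$$
*For every MDP as in Section 1 and every initial state, with probability at least $1-\delta$, MORMAX⁺ makes at most $800\,\zeta\log(48\zeta/\delta)$ non-optimal steps.*

## 3. Bounding sample complexity

Most ingredients have appeared before. Reward bonuses in a learned model are used by Strehl & Littman (2008), and the batch schedule is that of Zhang et al. (2020; 2021). Applying concentration to $V^*$ alone, to get a recursion like (6), follows Jin et al. (2018). The cancellation is from the regret analysis of Wei et al. (2020, Lemma 3). Clipping small errors is a device of Simchowitz & Jamieson (2019) and Zhang et al. (2021), and the route through action gaps is that of Dong et al. (2019).

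What we add is the observation that clipping *by subtracting a constant* preserves the cancellation. The same clipping then turns the bound on action gaps into a sample complexity bound, with no truncation of the horizon.

We use two textbook inequalities.

- *Hoeffding.* The mean of $m$ i.i.d. variables in $[0,V_{\max}]$ is more than $b$ from its expectation with probability at most $2\exp(-2mb^2/V_{\max}^2)$.
- *Ville.* A nonnegative supermartingale started at 1 ever exceeds $c$ with probability at most $1/c$.

### 3.1. Definitions

**Errors.** Let $\widehat Q_t$ be the function used to choose $a_t$, and let $\widehat V_t(x)=\max_a\widehat Q_t(x,a)$. The *overestimate* and the *action gap* at time $t$ are
$$u_t=\widehat V_t(x_t)-V^*(x_t),\qquad g_t=V^*(x_t)-Q^*(x_t,a_t)\ge0.$$
As $a_t$ is greedy, $u_t+g_t=(\widehat Q_t-Q^*)(x_t,a_t)$.

**Clipping.** Write $z_+=\max(z,0)$, and set
$$\theta=\lambda\epsilon/2,\qquad \bar u_t=(u_t-\theta)_+,\qquad \bar g_t=(g_t-\theta)_+,\qquad L=2\log(48\zeta/\delta).$$

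**Batches.** For a pair $(x,a)$, which we suppress from the notation, let $I_j$ be the set of times of the visits in its $j$th batch. If this batch is completed, its one-step look-ahead is
$$B_jV=R(x,a)+b_j+\frac{\gamma}{m_j}\sum_{s\in I_j}V(x_{s+1}).$$

### 3.2. The approximation lemma

**Lemma 1.** *With probability at least $1-\delta/2$, every completed batch of every pair $(x,a)$ satisfies*
$$0\le B_jV^*-Q^*(x,a)\le2b_j. \tag{3}$$

*Proof.* The $j$th batch reads a fixed block of $m_j$ pre-drawn outcomes. Inequality (3) holds if the mean of $V^*$ over this block is within $b_j$ of its expectation. By Hoeffding's inequality, this fails with probability at most $2(\delta/(3NKm_j))^2$. The $m_j$ are distinct positive integers, so the sum over all pairs and all $j$ is at most $\frac{2\delta^2}{9}\cdot\frac{\pi^2}{6}<\delta/2$. ∎

### 3.3. The sum of the action gaps

**Lemma 2.** *On the event of Lemma 1, $\ \sum_{t\ge0}\bar g_t\le97\,\lambda\epsilon\zeta L$.*

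The proof is deterministic and takes the rest of this subsection.

**The values decrease.** Suppose that the $j$th batch of $(x,a)$ ends at time $\tau$, and let $\mathcal T'$ be the Bellman operator of the trial model. The function $\mathcal T'\widehat Q_\tau$ equals $B_j\widehat V_\tau$ at $(x,a)$ and agrees with $\widehat Q_\tau$ elsewhere. So (1) applies in one direction or the other.

- If $B_j\widehat V_\tau\le\widehat Q_\tau(x,a)$, then $Q'\le\widehat Q_\tau$, and the trial model is adopted.
- Otherwise $Q'(x,a)\ge B_j\widehat V_\tau>\widehat Q_\tau(x,a)$, and the model is unchanged.

In both cases,
$$\widehat Q_{\tau+1}\le\widehat Q_\tau\qquad\text{and}\qquad \widehat Q_{\tau+1}(x,a)\le B_j\widehat V_{\tau+1}. \tag{4}$$
(In the first case the second relation is the Bellman equation of the new model.) In particular, $\widehat Q_t$ and $\widehat V_t$ are nonincreasing in $t$.

**The values are optimistic.** Let $\widehat{\mathcal T}_t$ be the Bellman operator of the model at time $t$. Then $\widehat{\mathcal T}_tQ^*\ge Q^*$. At a pair that has been updated, this is (3). At any other pair it reads $\lambda V_{\max}+\gamma V^*(x)\ge Q^*(x,a)$, which holds as $V^*\le V_{\max}$. By (1), $\widehat Q_t\ge Q^*$, so
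$$u_t\ge0. \tag{5}$$

**Each batch is controlled by the previous one.** Let $t\in I_{j+1}$ be a visit to $(x,a)$, and let $\tau=\max I_j$. Since $t\ge\tau+1$, (4) and (3) give
$$u_t+g_t\ \le\ B_j\widehat V_{\tau+1}-B_jV^*+2b_j\ \le\ 2b_j+\frac{\gamma}{m_j}\sum_{s\in I_j}u_{s+1}. \tag{6}$$
The last step uses $\widehat V_{\tau+1}\le\widehat V_{s+1}$ for $s\in I_j$.

Subtract $\theta=\lambda\theta+\gamma\theta$ from both sides and take positive parts. By (5), $u_t$ and $g_t$ are both nonnegative, so $\bar u_t+\bar g_t\le(u_t+g_t-\theta)_+$. Therefore
$$\bar u_t+\bar g_t\ \le\ (2b_j-\lambda\theta)_++\frac{\gamma}{m_j}\sum_{s\in I_j}\bar u_{s+1}. \tag{7}$$
For $t$ in a first batch we use $\bar u_t+\bar g_t\le\widehat Q_t(x_t,a_t)\le V_{\max}$ instead.

**The overestimates cancel.** Sum these inequalities over $t\le T$. Each time $s$ lies in exactly one batch $I_j$ of exactly one pair. The term $\bar u_{s+1}$ appears on the right only for times $t$ in the next batch of that pair. These satisfy $s+1\le t\le T$, and there are at most $m_{j+1}$ of them. By (2), the total coefficient of $\bar u_{s+1}$ is at most $\gamma m_{j+1}/m_j\le1$.

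The $\bar u$-terms on the right thus add up to at most $\sum_{t\le T}\bar u_t$, which also appears on the left. Cancelling it and letting $T\to\infty$ gives
$$\sum_{t\ge0}\bar g_t\ \le\ NK\Big(m_1V_{\max}+\sum_{j\ge1}m_{j+1}(2b_j-\lambda\theta)_+\Big). \tag{8}$$

**Summing the bonuses.** If $2b_j>\lambda\theta$, then $y=3NKm_j/\delta$ satisfies
$$y<(48\zeta/\delta)\log y\le(48\zeta/\delta)\sqrt y,$$
and hence $\log y<L$. So the last sum in (8) has finitely many nonzero terms. If it has any, let $J$ be the index of the last. Then $b_j\le V_{\max}\sqrt{L/m_j}$ for all $j\le J$, and $2b_J>\lambda\theta$ gives
$$\sqrt{m_J}\le \frac{4V_{\max}\sqrt L}{\lambda^2\epsilon}.$$
By (2), $m_{j+1}\le2m_j$ and $\sqrt{m_j}\le(1-\lambda/6)\sqrt{m_{j+1}}$. The sum is therefore at most
$$4V_{\max}\sqrt L\sum_{j\le J}\sqrt{m_j}\ \le\ \frac{24V_{\max}\sqrt{Lm_J}}{\lambda}\ \le\ \frac{96V_{\max}^2L}{\lambda^3\epsilon}.$$
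Also $m_1V_{\max}\le2V_{\max}/\lambda\le V_{\max}^2L/(\lambda^3\epsilon)$. Since $NKV_{\max}^2/(\lambda^3\epsilon)=\lambda\epsilon\zeta$, Lemma 2 follows. ∎

### 3.4. Proving near-optimality

**From gaps to values.** Let $D_t=V^*(x_t)-V_t^{\mathcal A}$, where $\mathcal A$ is MORMAX⁺. The identities
$$Q^*(x_t,a_t)=R(x_t,a_t)+\gamma\mathbb E_tV^*(x_{t+1}),\qquad V_t^{\mathcal A}=R(x_t,a_t)+\gamma\mathbb E_tV_{t+1}^{\mathcal A}$$
give $D_t=g_t+\gamma\mathbb E_tD_{t+1}$. We clip as before. Put $W_t=(D_t-\epsilon/2)_+\in[0,V_{\max}]$. As $\epsilon/2=\theta+\gamma\epsilon/2$,
$$W_t\le\bar g_t+\gamma\,\mathbb E_tW_{t+1}. \tag{9}$$
This holds almost surely, whether or not the event of Lemma 1 occurs.

**Removing the expectations.** Let $\rho=1-\lambda/2$ and $c=\lambda/V_{\max}$. For $0\le z\le\lambda$ we have $e^{-z}\le1-z+z^2/2\le1-\rho z$. Hence $\mathbb E_te^{-cW_{t+1}}\le\exp(-c\rho\,\mathbb E_tW_{t+1})$, so
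$$Z_T=\exp\Big(c\sum_{t<T}\big(\rho\,\mathbb E_tW_{t+1}-W_{t+1}\big)\Big)$$
is a supermartingale with $Z_0=1$.

Write $S_T=\sum_{t<T}W_t$, and note that $\sum_{t<T}W_{t+1}\le S_T+V_{\max}$. By Ville's inequality, with probability at least $1-\delta/2$, for all $T$,
$$\rho\sum_{t<T}\mathbb E_tW_{t+1}\ \le\ S_T+V_{\max}+\frac{V_{\max}}{\lambda}\log\frac2\delta\ \le\ S_T+2\lambda\epsilon\zeta L. \tag{10}$$

**Counting non-optimal steps.** With probability at least $1-\delta$, both (10) and the bound of Lemma 2 hold. Summing (9) over $t<T$ and using $\gamma\le\rho^2$, we get
$$S_T\le99\,\lambda\epsilon\zeta L+\rho S_T.$$
Thus $S_T\le198\,\epsilon\zeta L$ for every $T$. Each non-optimal step has $W_t>\epsilon/2$, so there are at most $396\,\zeta L\le800\,\zeta\log(48\zeta/\delta)$ of them. This proves Theorem 1. ∎

## 4. Discussion

The dependence on $N$ is linear because a batch only has to estimate one number, the mean of $V^*$. Nowhere is the model required to be accurate for any other function. The proof also shows a use for discarding old samples: it keeps the total weight of each past overestimate at most one, which is what the cancellation needs.

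Proposition 1 points to Lemma 3 of Szita & Szepesvári (2010), which is stated there without proof. That lemma counts the steps at which the chance of soon reaching a poorly modelled pair exceeds a threshold of order $\epsilon/V_{\max}$. At that rate, $m$ visits can take on the order of $mV_{\max}/\epsilon$ steps, and the factor $V_{\max}/\epsilon$ is missing from their count.

Knowledge of $R$ is inessential when $V_{\max}$ bounds every realized discounted return. One can then replace $R(x,a)$, in the trial model and in $B_j$, by the mean reward of the batch. Lemma 1 follows from Hoeffding's inequality for $r+\gamma V^*(y)\in[0,V_{\max}]$, and the rest of the proof is unchanged.

MORMAX⁺ does not need $\epsilon$ as an input, but the repair has a computational cost. Its batches grow without limit, so it may eventually use $O(N^2K)$ counters. It also never stops planning, although each pair causes only $O(\lambda^{-1}\log T)$ calls to the planner in the first $T$ steps.

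## References

Dong, K., Wang, Y., Chen, X., and Wang, L. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. arXiv:1901.09311, 2019.

Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. Is Q-learning provably efficient? In *NeurIPS*, 2018.

Kakade, S. M. *On the sample complexity of reinforcement learning*. PhD thesis, University College London, 2003.

Lattimore, T. and Hutter, M. PAC bounds for discounted MDPs. In *ALT*, 2012. arXiv:1202.3890.

Simchowitz, M. and Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*, 2019.

Strehl, A. L. and Littman, M. L. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74(8):1309–1331, 2008.

Szita, I. and Szepesvári, Cs. Model-based reinforcement learning with nearly tight exploration complexity bounds. In *ICML*, pp. 1031–1038, 2010.

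Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *ICML*, 2020. arXiv:1910.07072.

Zhang, Z., Zhou, Y., and Ji, X. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *NeurIPS*, 2020.

Zhang, Z., Zhou, Y., and Ji, X. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. In *ICML*, 2021. arXiv:2006.03864.
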